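# Hardness of Solving Noisy Linear Systems with Small Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Given rational linear equations of which a fraction $1-\varepsilon$ can be satisfied, it is NP-hard to satisfy a fraction $\delta$. Guruswami and Raghavendra proved this even for equations with at most $b$ variables and integer coefficients bounded by $B$, where $B$ and $b$ depend on $\varepsilon$ and $\delta$. We determine how small $B$ and $b$ can be made.

For all fixed $B\ge1$, $b\ge3$ and $\varepsilon>0$, the threshold is $\Theta(1/(B^2\log b))$, with absolute implied constants. A fraction of this order can be satisfied in polynomial time, and a constant factor more is NP-hard. For $B=1$ the threshold is $1/(\ln b\pm O(1))$. For equations $x+y-z=r$, with $r$ from a fixed finite set $C$, it is exactly $1/|C|$.

We also settle the case of $m$ equations $Ax=\mathbf 1$ with $A$ a $0/1$ matrix of unrestricted arity. A fraction $1/(\ln m+21)$ can always be satisfied efficiently. For all $\varepsilon,\gamma>0$, reaching $(1+\gamma)/\ln m$ on $(1-\varepsilon)$-satisfiable systems is NP-hard under randomized reductions.

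## 1 Introduction

A small amount of worst-case noise makes linear systems intractable. Over a finite abelian group $G$ the extent of the damage is known exactly. A random assignment satisfies a fraction $1/|G|$ of the equations $x+y-z=r$, and Håstad [16] proved that doing better is NP-hard even on nearly satisfiable systems. Later work extends this to promise versions over finite groups [4].

The rationals have no uniform distribution, and so no obvious counterpart to $1/|G|$. In their work on learning halfspaces, Guruswami and Raghavendra [13] showed that no positive fraction can be guaranteed. Their Theorem 5.3 adds that the hard systems can have bounded arity and bounded coefficients, with bounds that grow as $\varepsilon$ and $\delta$ shrink. This paper asks how far that theorem can be improved.

Call a system *$B$-bounded* if its coefficients and right-hand sides are integers of absolute value at most $B$. We show that such a system is never entirely intractable, and we find what can be achieved on it.

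### 1.1 Equations of bounded arity

The closest earlier result is the three-query PCP over the integers of Guruswami and Raghavendra [14]. It gives completeness $1-\varepsilon$ and soundness $\delta$ with three variables per equation and coefficients $\pm1$. The right-hand sides are bounded by a function of $\varepsilon$ and $\delta$. O'Donnell, Wu and Zhou [19] treat two-variable equations over the integers and reals, assuming the Unique Games Conjecture.

We remove the dependence on $\varepsilon$ and make the dependence on $\delta$ exact. Let $C$ be any fixed finite set of rationals, and consider equations $x+y-z=r$ with $r\in C$. Setting all variables to the most frequent right-hand side satisfies a fraction $1/|C|$. We prove that $1/|C|+\delta$ is NP-hard on $(1-\varepsilon)$-satisfiable systems, for all $\varepsilon,\delta>0$ (Theorem 5.3). Already the two equations $x+y-z=0$ and $x+y-z=1$ give the gap $(1-\varepsilon,\frac12+\delta)$.

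For general $B$-bounded systems of arity $b\ge3$, we prove that the best fraction achievable in polynomial time on $(1-\varepsilon)$-satisfiable instances lies between
$$
\frac{1}{11B^2(\log_2 b+3)}\qquad\text{and}\qquad\frac{16}{B^2H_{\lfloor b/3\rfloor}},
$$
unless P = NP (Theorems 5.4 and 8.1). Here $H_k=1+\frac12+\dots+\frac1k$. For $B=1$ the two bounds improve to
$$
\frac1{\ln b+21}\qquad\text{and}\qquad\frac1{H_{\lfloor b/3\rfloor}} .
$$
Thus [13, Theorem 5.3] holds for parameters $(B,b,\delta)$ exactly when $B^2\log b$ is at least $1/\delta$, up to an absolute constant factor. The noise rate plays no role. For $B>1$ we do not determine the leading constant.

### 1.2 Equations of unbounded arity

With no restrictions, maximizing the number of satisfied equations is the problem MAX-SATISFY [1, 2]. Feige and Reichman [10] showed that it is hard to approximate within $m^{1-\gamma}$, where $m$ is the number of equations. Recently Hair and Sahai [15] obtained a nearly linear hardness factor for the sparsest nonzero solution of a homogeneous system, over every field. Neither result determines the fraction of equations that can be satisfied when coefficients are small.

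Logarithmic factors do appear for related problems with $0/1$ matrices. In Unique Coverage [6, 12], the unknowns of $Ax=\mathbf 1$ are Boolean. Elbassioni, Raman, Ray and Sitters [8] study two-sided inequalities in nonnegative unknowns. In our setting the unknowns are arbitrary rationals and can cancel one another.

We prove that, unless NP $\subseteq$ BPP, the approximation threshold of MAX-SATISFY for $1$-bounded systems is $(1\pm o(1))\ln m$. The lower bound holds for nearly satisfiable systems $Ax=\mathbf 1$ with $A$ a $0/1$ matrix (Theorem 7.1). For $B$-bounded systems the threshold is $\Theta(B^2\log m)$, and the hard instances allow $B$ to be as large as a small fixed power of $m$.

This also separates the two problems of [13]. For halfspaces on the hypercube, Theorem 8.2 there gives quasi-NP-hardness of advantage $1/\log^\kappa n$ for every $\kappa$. For equations with constant-size coefficients, soundness $1/\log^{\kappa}n$ is out of reach for every $\kappa>1$, because our algorithm does better. We prove no new bound for halfspaces.

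## 2 Preliminaries

A system is a list of equations, and repetitions are allowed. Every equation has at least one nonzero coefficient. Its *arity* is the number of such coefficients.

**Definition 2.1.** LINEQ-MA$(c,s)$ is the problem of distinguishing rational linear systems in which some rational assignment satisfies at least a fraction $c$ of the equations from those in which every assignment satisfies less than a fraction $s$.

All our soundness proofs apply to real assignments.

**Definition 2.2.** A Label Cover instance $\Gamma$ consists of a bipartite multigraph $(U,V,E)$, labels $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge. A labeling $\Lambda$ satisfies $e=(u,v)$ if $\pi_e(\Lambda(u))=\Lambda(v)$. The largest fraction of edges that a labeling satisfies is $\mathrm{val}(\Gamma)$.

**Theorem 2.3.**

(a) [3, 20] *For every $\eta>0$ there is a constant $R$ for which it is NP-hard to distinguish $\mathrm{val}(\Gamma)=1$ from $\mathrm{val}(\Gamma)\le\eta$.*

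(b) [7, 18] *A 3SAT formula can be mapped in polynomial time to an instance $\Gamma$ with at most $N$ vertices, edges and labels, where $N$ is at least the size of the formula and polynomial in it. If the formula is satisfiable then $\mathrm{val}(\Gamma)=1$. Otherwise $\mathrm{val}(\Gamma)\le(\ln N)^{-2}$.*

We also use the Littlewood–Offord bound of Erdős.

**Lemma 2.4** [9]**.** *If $a_1,\dots,a_\ell$ are nonzero reals and $\beta_1,\dots,\beta_\ell$ are independent fair bits, then $\Pr[\sum_i\beta_ia_i=z]\le\ell^{-1/2}$ for every real $z$.*

Our right-hand sides will come from the set
$$
C_B=\{c/a:\ 1\le c\le a\le B,\ c/a\ge1/2\}.
$$
At least $B^2(1-\sum_{p\text{ prime}}p^{-2})\ge B^2/2$ pairs in $[B]^2$ are coprime. Hence $(0,1]$ contains at least $B^2/4$ distinct fractions with denominator at most $B$. The map $r\mapsto1-r$ shows that at least half of them lie in $C_B$. Define
$$
\kappa_B=\frac{\max C_B}{|C_B|\cdot\min C_B}.
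$$
Then $\kappa_1=1$, and $1/B^2\le\kappa_B\le16/B^2$ for all $B$.

We write $\mathrm e(t)=\exp(2\pi it)$, and $\|t\|$ for the distance from $t$ to the nearest integer.

## 3 Overview of the Proof

Consider first an algorithm that assigns the variables independently from one distribution. On the equation $x_1+\dots+x_k=r$, it succeeds when a random walk is at $r$ after $k$ steps. To do well, it must guess the value $r$ and the order of magnitude of $k$. Multiplying by the denominator of $r$ makes about $B^2$ values of $r$ available, and there are about $\log b$ orders of magnitude.

We must show that no distribution does better than such guessing, including those with negative values and fine-grained cancellation. This follows from a classical identity for random walks. For every walk and every $r\ne0$,
$$
\sum_k\frac1k\Pr[S_k=r]\le1 .
$$
So we give arity $k$ weight proportional to $1/k$. The task of the reductions is then to force every assignment of a NO instance to behave like a random walk.

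Verifier I outputs a form $x+y-z$ whose distribution depends on an integer $c$. In the YES case, the form almost always evaluates to $c$. In the NO case, the characteristic function of its value is nearly independent of $c$. The verifier follows Håstad's test [16] and, like [14], queries integer-valued tables. It uses no folding, so no large constants enter the equations. We then add independent outputs of the verifier, a step similar to Chan's direct sum [5].

For polynomially large arity, the noise in these summands would accumulate. Verifier II instead builds its walk from checks that the intended solution always passes. It borrows from [13] the linear encoding of Label Cover and the use of many copies of each variable.

The algorithms guess a scale, as for Unique Coverage [6]. For $B=1$ they use a lazy $\pm1$ walk, which asymptotically attains equality in the bound above. This is why the leading constants match.

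## 4 Verifier I

Let $\Gamma$ be a Label Cover instance. The verifier has a rational parameter $\nu\in(0,1)$ and integer parameters $T\le M$. It uses

- a variable $f_v(x)$ for each $v\in V$ and $x\in\{0,\dots,T-1\}^R$;
- a variable $g_u(y)$ for each $u\in U$ and $y\in\mathbb Z_M^R$.

> **Verifier I**, on input an integer $c$:
>
> 1. Pick an edge $e=(u,v)$, a point $x\in\{0,\dots,T-1\}^R$ and a point $y\in\mathbb Z_M^R$, independently and uniformly.
> 2. Independently for each $i\in[R]$, set $z_i=y_i+x_{\pi_e(i)}-c \pmod M$ with probability $1-\nu$. Otherwise choose $z_i\in\mathbb Z_M$ uniformly.
> 3. Output the form $Y_c=f_v(x)+g_u(y)-g_u(z)$.

**Theorem 4.1.** *Fix $\delta\in(0,1)$ and an integer $Q\ge1$. Let $d$ be an integer with $(1-\nu)^d\le\delta/4$, and put $\tau=\delta/(4\pi Q)$. Suppose $T\ge16d/(\tau\delta^2)$ and $M\ge(T+Q)/\nu$.*

- *If $\mathrm{val}(\Gamma)=1$, there is an integer assignment such that $\Pr[Y_c=c]\ge1-2\nu$ whenever $|c|\le Q$.*
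- *If $\mathrm{val}(\Gamma)\le\delta^3/(128d^2)$, then for every assignment with values in an abelian group, every character $\chi$ of that group, and every $|c|\le Q$,*
$$
\big|\mathbf E\,\chi(Y_c)-\mathbf E\,\chi(Y_0)\big|\le\delta .
$$

*Proof.* **Completeness:** Let $\Lambda$ satisfy all edges. Set $f_v(x)=x_{\Lambda(v)}$ and $g_u(y)=y_{\Lambda(u)}\in\{0,\dots,M-1\}$. Then $Y_c=c$ unless coordinate $\Lambda(u)$ of $z$ is resampled or wraps around modulo $M$. These events have probability at most $\nu$ and $(T+Q)/M\le\nu$ respectively.

**Soundness:** Put $F_v=\chi\circ f_v$ and $G_u=\chi\circ g_u$. Expand
$$
G_u(y)=\sum_\alpha\widehat G_u(\alpha)\,\mathrm e(\alpha\cdot y),\qquad\alpha\in(\tfrac1M\mathbb Z/\mathbb Z)^R .
$$
Since $|G_u|=1$, the numbers $|\widehat G_u(\alpha)|^2$ form a probability distribution. Let $|\alpha|$ be the number of nonzero coordinates of $\alpha$, and define
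$$
s(\alpha)=\sum_i\alpha_i,\qquad \pi_e(\alpha)_j=\sum_{i\in\pi_e^{-1}(j)}\alpha_i,\qquad \widetilde F_v(\beta)=\mathbf E_x\,F_v(x)\,\mathrm e(-\beta\cdot x),
$$
where $\beta\in(\mathbb R/\mathbb Z)^R$. Averaging over $y$ and the noise gives
$$
\mathbf E\,\chi(Y_c)=\mathbf E_e\sum_\alpha|\widehat G_u(\alpha)|^2\,(1-\nu)^{|\alpha|}\,\mathrm e(c\,s(\alpha))\,\widetilde F_v(\pi_e(\alpha)).\tag{1}
$$

Choose $e=(u,v)$ uniformly and $\alpha$ with probability $|\widehat G_u(\alpha)|^2$. Call the pair $(e,\alpha)$ *good* if
$$
|\alpha|\le d,\qquad\|s(\alpha)\|\ge\tau,\qquad|\widetilde F_v(\pi_e(\alpha))|\ge\delta/4 .
$$
The quantity $(1-\nu)^{|\alpha|}\,|\mathrm e(c\,s(\alpha))-1|\,|\widetilde F_v(\pi_e(\alpha))|$ is always at most $2$. It is at most $\delta/2$ if any of the three conditions fails. By (1),
$$
\big|\mathbf E\,\chi(Y_c)-\mathbf E\,\chi(Y_0)\big|\le\delta/2+2\Pr[\text{good}].\tag{2}
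$$

We bound $\Pr[\text{good}]$ by decoding. Let $L_v$ be the set of labels $j$ that have a *witness*, meaning a vector $\beta$ with
$$
|\beta|\le d,\qquad\|\beta_j\|\ge\tau/d,\qquad|\widetilde F_v(\beta)|\ge\delta/4 .
$$
We claim that $|L_v|\le32d/\delta^2$.

Repeatedly pick a label $j_t\in L_v$ outside the supports of the earlier witnesses, together with a witness $\beta^t$ for it. If this stops after $\ell$ steps, then $|L_v|\le d\ell$. For $t'<t$, coordinate $j_t$ of $\beta^t-\beta^{t'}$ has norm at least $\tau/d$. A geometric sum satisfies
$$
\Big|\frac1T\sum_{x=0}^{T-1}\mathrm e(\theta x)\Big|\le\frac1{2T\|\theta\|}.
$$
So the unit vectors $x\mapsto\mathrm e(\beta^t\cdot x)$ have pairwise inner products of modulus at most $d/(2\tau T)\le\delta^2/32$. Their Gram matrix has norm at most $1+\ell\delta^2/32$. Therefore
$$
\ell\,\delta^2/16\le\sum_{t=1}^{\ell}|\widetilde F_v(\beta^t)|^2\le1+\ell\,\delta^2/32 .
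$$
This gives $\ell\le32/\delta^2$ and proves the claim.

Now label each $v$ by a uniform element of $L_v$. For each $u$, draw $\alpha$ as above and label $u$ by a uniform element of its support. Use an arbitrary label when the set in question is empty.

Suppose $(e,\alpha)$ is good. The vector $\beta=\pi_e(\alpha)$ has at most $d$ nonzero coordinates, and they sum to $s(\alpha)$. Hence some $j$ has $\|\beta_j\|\ge\tau/d$. This $j$ belongs to $L_v$, and it equals $\pi_e(i)$ for some $i$ in the support of $\alpha$. So $e$ is satisfied with conditional probability at least $\delta^2/(32d^2)$. It follows that
$$
\Pr[\text{good}]\le\frac{32d^2}{\delta^2}\,\mathrm{val}(\Gamma)\le\frac\delta4,
$$
and (2) completes the proof. $\square$

## 5 Equations of Bounded Arity

We begin with the random walk bound. Its proof is the cyclic-shift argument behind the identities of Kac and Spitzer [17, 21], which we include for completeness.

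**Lemma 5.1.** *Let $X_1,\dots,X_K$ be exchangeable real random variables with finite support, and let $S_k=X_1+\dots+X_k$. For every nonempty finite set $C$ of positive reals,*
$$
\sum_{k=1}^K\frac1k\Pr[S_k\in C]\le\frac{\max C}{\min C}.
$$

*Proof.* Put $S_0=0$. Let $D_k=(S_k-\max_{0\le i<k}S_i)^+$ be the amount by which step $k$ raises the running maximum. It is a function of $X_1,\dots,X_k$.

Fix reals $x_1,\dots,x_k$ with sum $s>0$. Extend them periodically in both directions, and let $\sigma_j$, for $j\in\mathbb Z$, be the partial sums with $\sigma_0=0$. Since $\sigma_{j+k}=\sigma_j+s$, the maximum $m_j=\max_{i\le j}\sigma_i$ is attained among the last $k$ indices, and $m_k-m_0=s$. The increment $m_j-m_{j-1}$ is therefore $D_k$ evaluated at the cyclic shift $(x_{j-k+1},\dots,x_j)$. So the values of $D_k$ on the $k$ cyclic shifts add up to $s$.

Cyclic shifts preserve both $S_k$ and the distribution of $(X_1,\dots,X_k)$. Hence
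$$
\mathbf E[D_k\mathbf 1_{S_k\in C}]=\frac1k\,\mathbf E[S_k\mathbf 1_{S_k\in C}]\ge\frac{\min C}{k}\Pr[S_k\in C].
$$
On the other hand, $\sum_kD_k\mathbf 1_{S_k\in C}\le\max C$ for every outcome. Indeed, if $k$ indexes the last nonzero term, then the sum is at most $D_1+\dots+D_k=S_k\le\max C$. Summing the displayed inequality over $k$ proves the lemma. $\square$

The next theorem converts any limitation of random walks into a hardness result. Let $\mathcal D$ be a distribution on pairs $(k,r)$, with $k\ge1$ an integer and $r\in\mathbb Q$. Assume it has finite support and rational probabilities. Define
$$
\omega(\mathcal D)=\sup\ \Pr_{(k,r)\sim\mathcal D}[X_1+\dots+X_k=r],
$$
where the supremum is over i.i.d. finitely supported real variables $X_i$, independent of $(k,r)$.

**Theorem 5.2.** *For all $\varepsilon,\delta>0$, LINEQ-MA$(1-\varepsilon,\omega(\mathcal D)+\delta)$ is NP-hard on systems whose equations have the form*
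$$
\sum_{j=1}^k(x_j+y_j-z_j)=r,
$$
*with $3k$ distinct variables and $(k,r)$ in the support of $\mathcal D$.*

*Proof.* We may assume $\varepsilon,\delta<1$. Let $K$ be the largest $k$ in the support, let $q$ be a common denominator of the values $r$, and let $Q\ge1$ be an integer bounding all $|qr|$. Apply Theorem 4.1 with $\nu\le\varepsilon/(4K)$ and error $\delta/3$. Take $T$ large enough that also $9K^2/T\le\min(\varepsilon/2,\delta/3)$. Obtain $\Gamma$ from Theorem 2.3(a), with the soundness that Theorem 4.1 requires.

Draw $(k,r)$ from $\mathcal D$. Run Verifier I independently $k$ times, first with $c=qr$ and then with $c=0$. Output the equation stating that the $k$ forms sum to $r$.

**Completeness:** Divide the assignment of Theorem 4.1 by $q$. The equation then holds with probability at least $1-2K\nu\ge1-\varepsilon/2$.

**Soundness:** Fix a real assignment. Its values and the right-hand sides generate a group $G\cong\mathbb Z^h$ for some $h$. For a $G$-valued random variable $W$,
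$$
\Pr[W=r]=\int\mathbf E[\chi(W)]\,\overline{\chi(r)}\,d\chi,
$$
where the integral is over the uniform measure on the characters of $G$. Let $W$ be the value of the left-hand side, given $(k,r)$. Let $W'$ be a sum of $k$ independent values of $Y_0$. By independence and Theorem 4.1,
$$
|\mathbf E\chi(W)-\mathbf E\chi(W')|=|\mathbf E\chi(Y_{qr})-\mathbf E\chi(Y_0)|\cdot|\mathbf E\chi(Y_0)|^{k-1}\le\delta/3 .
$$
Thus $\Pr[W=r]\le\Pr[W'=r]+\delta/3$. Averaging over $(k,r)$, the equation holds with probability at most $\omega(\mathcal D)+\delta/3$.

Any two of the $3k$ variables coincide with probability at most $1/T$. Discarding the outcomes with a repeated variable therefore changes every probability by at most $9K^2/T$. Finally, all parameters are constants. So we can list the remaining outcomes in polynomial time, with multiplicities proportional to their probabilities. $\square$

**Theorem 5.3.** *Let $C\subset\mathbb Q$ be finite and nonempty. For all $\varepsilon,\delta>0$, LINEQ-MA$(1-\varepsilon,1/|C|+\delta)$ is NP-hard on equations $x+y-z=r$ with $r\in C$.*

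*Proof.* Take $k=1$ and $r$ uniform in $C$. Then $\omega(\mathcal D)=1/|C|$. $\square$

If $C\subset\mathbb Z$, the YES assignment is integral. The soundness proof also works modulo any integer that keeps the elements of $C$ distinct. In particular, the instances for $C=\{0,1\}$ are also hard modulo $2$, which recovers Håstad's theorem for that modulus.

**Theorem 5.4 (Main result for bounded arity).** *For all integers $B\ge1$ and $b\ge3$, and all $\varepsilon,\delta>0$, the problem*
$$
\text{LINEQ-MA}\Big(1-\varepsilon,\ \frac{\kappa_B}{H_{\lfloor b/3\rfloor}}+\delta\Big)
$$
*is NP-hard on $B$-bounded systems of arity at most $b$. Here $\kappa_1=1$ and $\kappa_B\le16/B^2$.*

*Proof.* Let $K=\lfloor b/3\rfloor$. Choose $k\in[K]$ with probability $1/(kH_K)$, and independently choose $r\in C_B$ uniformly. By Lemma 5.1, every random walk satisfies
$$
\Pr[S_k=r]=\frac1{|C_B|H_K}\sum_{k=1}^K\frac{\Pr[S_k\in C_B]}k\le\frac{\kappa_B}{H_K}.
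$$
Apply Theorem 5.2, and multiply each equation by the denominator of its right-hand side. The result is $B$-bounded and has arity at most $3K\le b$. $\square$

## 6 Verifier II

Fix $\varepsilon\in(0,1)$ and an integer $t\ge10$. Let $\Gamma$ and $N$ be as in Theorem 2.3(b), with $N$ sufficiently large, and let $B\le N$. Put $P=N^5$.

The *base variables* are:

- a scaling variable $s$;
- a variable $s_r$ for each $r\in C_B$;
- a variable $w_i$ for each vertex $w$ and label $i$;
- a partner $\bar x$ for each of the variables $x$ above, intended to equal $-x$.

A *form* is now a sum of base variables, with repeated terms allowed. The *check forms* are
$$
x+\bar x,\qquad \sum_iw_i+\bar s,\qquad\sum_{i\in\pi_e^{-1}(j)}u_i+\bar v_j,\qquad a\,s_r+c\,\bar s .
$$
There is one for each pair of partners, each vertex $w$, each edge $e=(u,v)$ and label $j$, and each $r=c/a\in C_B$ in lowest terms.

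For $r\in C_B$, the random *main form* is
$$
Z_r=s_r+\sum_{\ell=1}^{D}j_\ell\,W_\ell,\qquad D=\lceil\varepsilon N/4\rceil .
$$
All choices in it are independent. The multiplier $j_\ell$ is uniform in $[N^3]$. To choose $W_\ell$, pick a uniform edge $(u,v)$ and a uniform $i\in[N]$. Set $W_\ell=u_i$ if $i\le R$, and $W_\ell=0$ otherwise.

There are at most $P$ base variables and at most $P$ check forms. Every check form and main form has at most $P$ terms, counted with repetition.

**Lemma 6.1.** *Suppose $\mathrm{val}(\Gamma)\le(\ln N)^{-2}$. If a real assignment makes every check form vanish, then $\Pr[Z_r=z]\le2N^{-3}$ for all $r\in C_B$ and all $z\ne0$.*

*Proof.* Condition on $W_1,\dots,W_D$. If some $W_\ell$ has nonzero value, then at most one choice of $j_\ell$ gives $Z_r=z$, whatever the other multipliers are. This case contributes at most $N^{-3}$.

In the remaining case $Z_r=s_r=rs$. If $s=0$, this differs from $z$. So assume $s\ne0$. We show that the remaining case has probability at most $N^{-3}$.

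Each vertex $w$ has a nonempty support $\{i:w_i\ne0\}$, because $\sum_iw_i=s$. Label every vertex by a uniform element of its support. For an edge $(u,v)$, each label in the support of $v$ has a preimage in the support of $u$.

Let $g$ be the expected support size of the endpoint $u$ of a random edge. For at least half of the edges this size is at most $2g$. Hence $\mathrm{val}(\Gamma)\ge1/(4g)$, and so $g\ge(\ln N)^2/4$. Each $W_\ell$ is nonzero with probability $g/N$. All of them vanish with probability at most
$$
(1-g/N)^D\le\exp(-\varepsilon(\ln N)^2/16)\le N^{-3}.\qquad\square
$$

Put
$$
K=P^t,\qquad L=KP^3,\qquad H=\sum_{k=P^5}^K\frac1k .
$$
The variables of the output equations are $L$ *copies* of each base variable.

> **Verifier II**
>
> 1. Choose $r=c/a\in C_B$ uniformly. Choose $k\in\{P^5,\dots,K\}$ with probability $1/(kH)$.
> 2. Choose $K$ check forms independently and uniformly. Replace each term by a copy of its variable, uniformly subject to all the copies being distinct. Call the results $E_1,\dots,E_K$. Choose independent fair bits $\beta_1,\dots,\beta_K$.
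> 3. Choose a main form $Z_r$. Replace each term by an independent uniform copy of its variable. Call the result $Z$.
> 4. If a copy used in $Z$ is used a second time, in $Z$ or in some $E_i$, start again. Otherwise output
> $$a\Big(Z+\sum_{i=1}^k\beta_iE_i\Big)=c .$$

Every output equation has coefficients in $\{0,a\}$, so it is $B$-bounded. For $B=1$ it says that a sum of distinct variables equals $1$.

**Theorem 6.2.** *The following hold for a random output equation of Verifier II.*

- *If $\mathrm{val}(\Gamma)=1$, some rational assignment satisfies it with probability at least $1-\varepsilon/2$.*
- *If $\mathrm{val}(\Gamma)\le(\ln N)^{-2}$, every real assignment satisfies it with probability at most $\kappa_B/H+O(N^{-3})$.*

*Proof.* A restart has probability at most $P(P+KP)/L\le2/P$. We analyze the experiment without restarts, which changes probabilities by at most this amount.

**Completeness:** Set $s=1$ and $s_r=r$. Let $w_i$ indicate whether a satisfying labeling gives $w$ the label $i$. Set $\bar x=-x$, and give each copy the value of its base variable. All the $E_i$ vanish. Also $Z=r$, unless some $W_\ell$ is nonzero. The equation fails with probability at most $D/N+2/P\le\varepsilon/2$.

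**Soundness:** Fix real values for all copies. Choose a uniform check form and replace its terms by independent uniform copies. Let $\eta$ be the probability that the result has nonzero value.

*Case 1: $\eta\ge P^{-3}$.* The first $P^5$ forms $E_i$ have at most $P^6$ terms in total. Their joint distribution is therefore within total variation distance $P^{12}/L\le1/P$ of the one with independent copies. Under that distribution, the number of them with nonzero value is binomial with mean at least $P^2$. By Chebyshev's inequality, it is at least $P^2/2$ except with probability $O(P^{-2})$.

Since $k\ge P^5$, all of these forms are among $E_1,\dots,E_k$. Condition on everything except the bits $\beta_i$, and apply Lemma 2.4. The equation holds with probability $O(1/P)$.

*Case 2: $\eta<P^{-3}$.* Each individual check form, evaluated on independent copies, is nonzero with probability less than $P^{-2}$. Apply this to $x+\bar x$. The probability that it vanishes is at most the frequency of the most common value among the copies of $x$, and likewise for $\bar x$. So every base variable has a value shared by more than a fraction $1-P^{-2}$ of its copies. Call the assignment of these values $A$.

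A form with at most $P$ terms, evaluated on independent copies, takes its value under $A$ except with probability less than $1/P$. This has two consequences. First, every check form vanishes under $A$, because $1/P+P^{-2}<1$. Second, $Z$ equals $Z_r(A)$ except with probability $1/P$.

Let $X_i$ be the value of $\beta_iE_i$, and let $S_k=X_1+\dots+X_k$. The sequence $X_1,\dots,X_K$ is exchangeable and independent of $(k,r,Z_r)$. Fix $k$ and $r$. If $S_k\ne r$, then $Z_r(A)+S_k=r$ requires $Z_r(A)$ to take a specified nonzero value. By Lemma 6.1,
$$
\Pr[Z+S_k=r]\le\Pr[S_k=r]+2N^{-3}+1/P .
$$
Averaging over $k$ and $r$ and applying Lemma 5.1 gives the bound $\kappa_B/H+O(N^{-3})$. $\square$

## 7 Hardness for Unbounded Arity

Verifier II has exponentially many outcomes. We obtain a system of polynomial size by sampling, and analyze the sample by a standard compression argument.

**Theorem 7.1 (Main result for unbounded arity).** *For all $\varepsilon,\gamma>0$ there is a randomized polynomial-time reduction with the following behavior. It takes a 3SAT formula and a positive integer $B$ no larger than the size of the formula. It outputs a $B$-bounded system of $m$ equations such that, with probability $1-o(1)$:*

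- *if the formula is satisfiable, some rational assignment satisfies at least $(1-\varepsilon)m$ equations;*
- *otherwise, no real assignment satisfies more than $(1+\gamma)\kappa_B\,m/\ln m$ equations.*

*For $B=1$ the system is $Ax=\mathbf 1$ with $A$ a $0/1$ matrix, and $\kappa_B=1$.*

*Proof.* We may assume $\varepsilon,\gamma<1$. Apply Theorem 2.3(b), and draw $m=P^{t+5}$ independent equations from Verifier II. Rounding the sampling probabilities to polynomially many bits has a negligible effect. The number of variables is $n\le PL=m/P$.

**Completeness:** This follows from Theorem 6.2 and a Chernoff bound.

**Soundness:** We have $\kappa_B\ge N^{-2}$ and $H=O(\log N)$. So for large $N$, the soundness error in Theorem 6.2 is at most $\sigma=(1+\gamma/8)\kappa_B/H$. Moreover $\sigma m=\Omega(nN^3/\log N)$.

For each set $I$ of at most $n$ indices whose equations are consistent, choose a solution $x_I$ by a rule that depends only on those equations. The equations outside $I$ are independent of $x_I$. By a Chernoff bound, $x_I$ satisfies more than $(1+\gamma/8)\sigma m$ of them with probability at most $\exp(-\gamma^2\sigma m/192)$. There are at most $(m+1)^n$ sets $I$, and $n\log m=o(\sigma m)$. So with probability $1-o(1)$, this happens for no $I$.

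Now let $x$ be any assignment. Among the equations it satisfies, let $I$ index a maximal set with linearly independent left-hand sides. Then $|I|\le n$, and $x_I$ satisfies every equation that $x$ satisfies. Hence $x$ satisfies at most
$$
n+(1+\gamma/8)\sigma m\le(1+\gamma/2)\,\kappa_B\,m/H
$$
equations, for large $N$. Finally,
$$
H\ge(t-5)\ln P=\frac{t-5}{t+5}\,\ln m .
$$
Taking $t$ to be a large enough constant proves the theorem. $\square$

## 8 Matching Algorithms

The algorithms need no promise on the system.

**Theorem 8.1.** *Let a $B$-bounded system have arity at most $b$. In deterministic time polynomial in the input size and $B$, one can satisfy a fraction at least*
$$
\frac1{11B^2(\log_2b+3)}
$$
*of its equations. If $B=1$, one can satisfy a fraction at least $1/(\ln b+21)$. For a system of $m$ equations, both statements also hold with $m$ in place of $b$.*

*Proof.* We may take $b$ to be the largest arity that occurs. For $h>0$ and $p\in[0,1]$, let $\mu_{h,p}$ set each variable independently to $0$ with probability $1-p$, and to each of $\pm h$ with probability $p/2$.

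For rational $h$ and $p$, conditional probabilities of satisfying an equation can be computed by dynamic programming over its partial sums. The method of conditional expectations then finds an assignment at least as good as the average under $\mu_{h,p}$. It remains to choose $h$ and $p$.

**General $B$.** Try the zero assignment, and try $\mu_{h,p}$ for all $h=c/a$ with $a,c\in[B]$ and all $p=2^{-j}$ with $0\le j\le\lceil\log_2b\rceil$. There are at most $B^2(\log_2b+3)$ candidates.

The zero assignment satisfies every homogeneous equation. Consider $\sum_{i=1}^ka_ix_i=c$, with $c$ and all $a_i$ nonzero. Take the candidate value $p\in(\frac1{2k},\frac1k]$. For each $i$, under $h=|c/a_i|$, the event that $a_ix_i=c$ and all the other $k-1$ variables vanish has probability
$$
\tfrac p2(1-p)^{k-1}\ge\tfrac p{2e}.
$$
These events are disjoint for indices $i$ that share a value of $h$. So the probabilities of satisfying the equation, summed over all candidates, total at least $kp/(2e)\ge1/(4e)>1/11$. The best candidate achieves the stated fraction.

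**The case $B=1$.** Take $h=1$. Let $p_k(p)$ be the probability of satisfying an equation of arity $k$ with right-hand side $\pm1$. Let $q_j$ be the probability that a simple random walk is at $1$ after $j$ steps. Then
$$
p_k(p)=\sum_{j=1}^k\binom kjp^j(1-p)^{k-j}q_j,\qquad\text{so}\qquad\int_0^1p_k(p)\frac{dp}p=\sum_{j=1}^k\frac{q_j}j .
$$
By the ballot theorem, $q_j/j$ is the probability that the walk first reaches $1$ at step $j$. By the reflection principle, the walk fails to reach $1$ within $k$ steps with probability $\binom k{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. See [11, Chapter III] for both facts. The integral is therefore at least $1-k^{-1/2}$.

We also have $p_k(p)\le kp/2$ for all $p$, and $p_k(p)\ge kp/(2e)$ for $p\le1/k$. Let $\lambda$ be the sum of four measures on $[0,1]$:

- the measure $dp/p$ on $[1/b,1]$;
- the measure $3e\,p^{-1/2}\,dp$;
- an atom of mass $e$ at $1/b$;
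- an atom of mass $1$ at $0$.

For $1\le k\le b$, the first three give
$$
\int p_k\,d\lambda\ \ge\ \Big(1-\frac1{\sqrt k}-\frac k{2b}\Big)+\frac1{\sqrt k}+\frac k{2b}\ =\ 1 .
$$
The last one gives weight $1$ to the zero assignment, which handles homogeneous equations. The total mass of $\lambda$ is $\ln b+7e+1<\ln b+20.1$. So for some $p$, the expected satisfied fraction is at least $1/(\ln b+20.1)$. This expectation is $b$-Lipschitz in $p$. Searching a grid of spacing $1/\mathrm{poly}(b)$ therefore achieves $1/(\ln b+21)$.

**Replacing $b$ by $m$.** Keep a set of columns that forms a basis of the column space, and set the other variables to zero. No row becomes zero, the system remains $B$-bounded, and its arity is at most $m$. $\square$
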